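# THE FIRST ESTIMATOR OF GOOD AND GASKINS ON A MULTIVARIATE GRID: CONSISTENCY, FALSE LIMITS AND A CORRECTION

Claude

*Autonomous unpublished manuscript*

> In dimension $d\ge2$ a likelihood penalized by Fisher information is unbounded, so the first maximum penalized likelihood estimator (MPLE) of Good and Gaskins has to be discretized. For its finite-difference version, with nonrandom mesh $\varepsilon$ and penalty weight, we give necessary and sufficient conditions for strong $L_1$ consistency at every density $f$. In a critical range of fine meshes the estimator converges a.s. in $L_1$ to a multiple of $f^2/(f+\gamma)$, with $\gamma>0$. In the plane, with a fixed weight, $n\varepsilon^2\to0$, $\log(1/\varepsilon)=o(n^2)$ and $f\in L_2$, it converges in probability to $f^2/\int f^2$. These results follow from a finite-sample inequality that holds for every density. A pointwise correction restores universal consistency under the usual bandwidth conditions. For $d\le3$ it also attains, however fine the mesh, the minimax Hellinger rate for densities on a cube with bounded Fisher information. Gradient penalties on other powers of the density are shown to have false limits too.

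*Key words and phrases.* Maximum penalized likelihood, Fisher information, multivariate density estimation, universal consistency, phase transition, Hellinger distance.

## 1. Introduction.

Consider a random sample $X_1,\dots,X_n$ from a distribution $F$ on $\mathbb R^d$ with density $f$, and put $v=f^{1/2}$. Good and Gaskins (1971) estimate $v$ by maximizing $2\sum\log w(X_i)-\alpha\int|\nabla w|^2$ subject to $\int w^2=1$. Their computations are univariate, but they also propose multivariate versions of the method.

When $d\ge2$, a function with a square integrable gradient can be unbounded, and the supremum is infinite. The obvious remedy is to work on a grid. Let $V_\varepsilon$ consist of the functions in $L_2(\mathbb R^d)$ that are constant on the cells $\varepsilon(j+[0,1)^d)$, $j\in\mathbb Z^d$. Write $\|\cdot\|$ for the $L_2$ norm, and set
$$J(w)=\varepsilon^{-2}\sum_{l=1}^d\|w(\cdot+\varepsilon e_l)-w\|^2 .$$

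**Problem P1.** Maximize $2\sum_i\log w(X_i)-\alpha J(w)$ over $w\in V_\varepsilon$, subject to $\|w\|\le1$ and $w(X_i)>0$, $i=1,\dots,n$.

We call the solution $w_n$, and the density estimator $f_n=w_n^2$. Whenever the problem with $\|w\|=1$ has a solution, that solution is $w_n$ (see Section 2).

On the line no grid is needed, and the estimator is well understood. Good and Gaskins argued heuristically that the estimated distribution function converges for general penalties. De Montricher, Tapia and Thompson (1975) proved existence and uniqueness. Klonias (1982) proved strong consistency, with rates, under finite Fisher information and a moment condition. Eggermont and LaRiccia (1999) obtained optimal rates by comparison with a kernel estimator. Other reproducing kernel penalties on the root density were considered by Klonias (1984), and a discretized univariate penalty on $f$ itself by Scott, Tapia and Thompson (1980). The multivariate penalty has been used on pixel grids in imaging (Miller and Roysam, 1991). For least squares, gradient penalties are known to produce spikes when $d\ge2$ (Nadler, Srebro and Zhou, 2009). We know of no earlier result identifying what $f_n$ estimates on a fine grid.

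One might expect that too fine a grid merely makes $f_n$ rough, leaving its distribution function correct. This is false. The spikes at the observations can carry a vanishing part of the mass and still change the shape of everything else.

The behavior is governed by two numbers $\gamma_n$ and $\sigma_n$, defined in (2.4). They are the traces, per unit volume and per observation, of a smoothing operator and of its square. If $d\ge2$, the bandwidth tends to zero, and the mesh is of smaller order than the bandwidth, then $\sigma_n/\gamma_n\to0$. The following list of subsequential limits is then complete (Theorem 5.1).

| $\lim\gamma_n$ | $\lim\sigma_n$ | limit proportional to | convergence | condition on $f$ |
|---|---|---|---|---|
| $0$ | $0$ | $f$ | $L_1$, a.s. | none |
| $\gamma\in(0,\infty)$ | $0$ | $f^2/(f+\gamma)$ | $L_1$, a.s. | none |
| $\infty$ | $0$ | $f^2$ | $L_1$, in probability | $f\in L_2$ |
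| $\infty$ | $\sigma\in(0,\infty)$ | $f^2+\sigma f$ | weak only, in probability | bounded |
| $\infty$ | $\infty$ | $f$ | weak only, in probability | bounded |

Thus, as smoothing is reduced, even weak consistency is lost, and it returns when the estimator collapses onto the sample.

Two ideas from elsewhere lie behind this. Many small obstacles can leave a term of order one in an elliptic equation, as in Cioranescu and Murat (1982). The effect of an observation on its own fitted value can be isolated by leaving it out, as in the high-dimensional regression theory of El Karoui et al. (2013) and Sur and Candès (2019). We use no results from these works.

Section 2 introduces a bandwidth form of Problem P1. Section 3 proves the basic inequality. Section 4 gives the consistency criterion and the false limits of $f_n$, reducing them to results on the root density estimator. These are proved in Section 5, together with the exact order of the maximal risk. Section 6 corrects the estimator, and Section 7 treats other powers of $f$. Throughout, the parameters are nonrandom and may depend on $n$.

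## 2. Preliminaries.

Define the self-adjoint operator $A$ on $L_2$ by
$$Ag=\varepsilon^{-2}\sum_l\{2g-g(\cdot+\varepsilon e_l)-g(\cdot-\varepsilon e_l)\},$$
so that $J(g)=\langle g,Ag\rangle$. Let $F_n$ be the empirical distribution and $p_n\in V_\varepsilon$ the histogram density. Put $\omega(g,\delta)=\sup_{|z|\le\delta}\|g(\cdot+z)-g\|$. Constants $C$ depend only on $d$ unless otherwise stated.

The criterion in P1 is weakly upper semicontinuous, and $J$ is strictly convex on $V_\varepsilon$. So $w_n$ exists and is unique. It is nonnegative, since $J(|w|)\le J(w)$. It is characterized by
$$\lambda w_n+\alpha Aw_n=np_n/w_n,\qquad \lambda\ge0,\qquad \lambda(1-\|w_n\|)=0, \tag{2.1}$$
where $p_n/w_n=0$ on empty cells. Taking the inner product with $w_n$ gives
$$\lambda+\alpha J(w_n)=n. \tag{2.2}$$
Any unused mass can be added at arbitrarily small cost, because $J((w^2+g^2)^{1/2})\le J(w)+J(g)$ and $g$ can be widely spread. Hence the constraints $\|w\|\le1$ and $\|w\|=1$ give the same supremum.

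As in Eggermont and LaRiccia (1999), it is convenient to replace $\alpha$ by a bandwidth $h>0$.

**Problem P2.** Maximize $2\int\log u\,dF_n-\|u\|^2-h^2J(u)$ over $u\in V_\varepsilon$, subject to $u(X_i)>0$, $i=1,\dots,n$.

The unique solution $u_n$ satisfies $(1+h^2A)u_n=p_n/u_n$. Equivalently,
$$u_n(x)=\frac1n\sum_{i=1}^n\frac{K(x,X_i)}{u_n(X_i)}, \tag{2.3}$$
where $K$ is the reproducing kernel of $V_\varepsilon$ under the squared norm $\|u\|^2+h^2J(u)$.

To describe $K$, put $\rho=h/\varepsilon$ and $s(\theta)=4\sum_l\sin^2(\theta_l/2)$. Let $k_j$ be the Fourier coefficients of $\hat k=(1+\rho^2s)^{-1}$ on $[-\pi,\pi]^d$. Then $K(x,y)=\varepsilon^{-d}k_j$ when the cells of $x$ and $y$ differ by $\varepsilon j$. Define
$$\gamma_n=\frac{K(x,x)}n,\qquad \sigma_n=\frac1n\int K(x,y)^2dy,\qquad \bar K(x,y)=\frac{K(x,y)^2}{n\sigma_n}. \tag{2.4}$$
Thus $n\varepsilon^d\gamma_n$ and $n\varepsilon^d\sigma_n$ are the averages of $\hat k$ and $\hat k^2$. In particular $\sigma_n\le\gamma_n\le(n\varepsilon^d)^{-1}$. Also $\gamma_n$ decreases in $h$, while $h^2\gamma_n$ increases. We use one symbol for a kernel and its integral operator.

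**Lemma 2.1.** (i) *Each of $Q=K$ and $Q=\bar K$ is a symmetric Markov kernel with $\int Q(x,y)|x-y|^2dy\le C(h+\varepsilon)^2$. For $g\in L_2$,*
$$\|Qg-g\|\le C\omega(g,h+\varepsilon),\qquad \|\{Q(g^2)\}^{1/2}-|g|\|\le C\omega(g,h+\varepsilon).$$

(ii) *Uniformly in $n$, $h$ and $\varepsilon$,*
$$nh^d\gamma_n\asymp\int_{|\xi|\le\rho}\frac{d\xi}{1+|\xi|^2},\qquad nh^d\sigma_n\asymp\int_{|\xi|\le\rho}\frac{d\xi}{(1+|\xi|^2)^2}.$$

(iii) *If $d\ge2$ and $\rho\to\infty$, then $\sigma_n/\gamma_n\to0$ and $nh^d\gamma_n\to\infty$. Moreover, for constants $c_d>0$,*
$$nh^2\gamma_n\sim\frac{\log\rho}{2\pi}\quad(d=2),\qquad nh^2\gamma_n\sim c_d\,\varepsilon^{2-d}\quad(d\ge3). \tag{2.5}$$

**Proof.** (i) Expanding $(1+h^2A)^{-1}$ in powers of the nearest-neighbor average shows that $k_j\ge0$. Evaluating $\hat k$ and its Laplacian at zero gives $\sum k_j=1$ and $\sum|j|^2k_j=2d\rho^2$. Since $|\nabla s|^2\le4s$, we have $|\nabla\hat k|\le\rho\hat k$. Parseval's identity then gives $\sum|j|^2k_j^2\le\rho^2\sum k_j^2$. This proves the moment bounds.

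Let $\pi_j$ be the probability of a jump by $j$ cells under $Q$. Then
$$\iint Q(x,y)\{g(x)-g(y)\}^2dx\,dy\le2^d\sum_j\pi_j\,\omega(g,\varepsilon|j|+\varepsilon d^{1/2})^2\le C\omega(g,h+\varepsilon)^2,$$
because $\omega(g,t)\le(1+t/\delta)\omega(g,\delta)$. The two inequalities now follow from those of Jensen and Minkowski.

(ii) Use $s(\theta)\asymp|\theta|^2$ and substitute $\xi=\rho\theta$.

(iii) The first two assertions follow from (ii). For $d\ge3$, (2.5) follows by monotone convergence, with $c_d$ the average of $1/s$. For $d=2$, use $s(\theta)\sim|\theta|^2$ at the origin. The complement of a fixed neighborhood of the origin contributes $O(1)$ to $nh^2\gamma_n$. □

The next lemma lets us pass between the two problems, although the multiplier $\lambda$ is random.

**Lemma 2.2.** *The ratio $\mu=\lambda/\alpha$ is nonincreasing in $\alpha$. The function $u_n/\|u_n\|$ solves* P1 *for the weight $\hat\alpha=nh^2\|u_n\|^2$, with $\mu=h^{-2}$. For every $\alpha>0$,*
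$$\Big\|f_n-\frac{u_n^2}{\|u_n\|^2}\Big\|_1\le2\Big(1-\frac{\alpha\wedge\hat\alpha}{\alpha\vee\hat\alpha}\Big). \tag{2.6}$$

**Proof.** The function $z=(\alpha/n)^{1/2}w_n$ satisfies $(\mu+A)z=p_n/z$. Let $z',\mu'$ correspond to another weight $\alpha'$, and suppose $\mu\ge\mu'$. Subtract the two equations and take the inner product with $g=(z-z')_+$. This gives
$$J(g)\le\langle A(z-z'),g\rangle\le0,$$
so $z\le z'$.

Now let $\alpha<\alpha'$. If $\mu'>\mu$, then $z'\le z$, whereas (2.1) gives $\|z'\|^2=\alpha'/n>\|z\|^2$. Hence $\mu\ge\mu'$, and the two estimators satisfy $\alpha f_n\le\alpha'f_n'$ pointwise. If either multiplier is positive, then $\int f_n=1$, and therefore $\|f_n-f_n'\|_1\le2(1-\alpha/\alpha')$.

Finally, $u_n/\|u_n\|$ satisfies (2.1) with weight $\hat\alpha$ and $\lambda=n\|u_n\|^2>0$. □

## 3. An inequality for penalized root densities.

The argument of this section does not depend on the grid. Let $H\subset L_2$ be a reproducing kernel Hilbert space with $\|\cdot\|_H\ge\|\cdot\|$. Assume that its kernel $K$ is measurable, nonnegative, and positive on the diagonal. As an operator on $L_2$, $0\le K\le I$.

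The maximizer $u_n$ of $2\int\log u\,dF_n-\|u\|_H^2$ satisfies (2.3). Define $\gamma_n$ and $\sigma_n$ by (2.4); they may now depend on $x$. Put
$$v_\gamma=\frac f{(f+\gamma)^{1/2}}\quad(v_0=v),\qquad b=(f+\gamma_n)^{-1/2},\qquad \tilde u=\frac1n\sum_{i=1}^nb(X_i)K(\cdot,X_i).$$

These choices are suggested by (2.3). At $x=X_i$ the $i$th term is $\gamma_n/u_n(X_i)$, and the others should sum to about $f(X_i)/u_n(X_i)$. So one expects $u_n(X_i)\approx1/b(X_i)$ at the observations, and $u_n\approx fb=v_{\gamma_n}$ away from them.

**Theorem 3.1.** *For any density $f$ and any $n\ge2$, let*
$$\Delta_n^2=\|v_{\gamma_n}-(1-n^{-1})Kv_{\gamma_n}\|^2+\int\frac{\sigma_nf}{f+\gamma_n}.$$
*Then*

(i) $E\|u_n-\tilde u\|^2\le\|f/(f+\gamma_n)\|_\infty\,\Delta_n^2$;

(ii) $E\|u_n-v_{\gamma_n}\|^2\le4\Delta_n^2$;

(iii) $\|u_n-v_{\gamma_n}\|\le3\Delta_n+2(n^{-1}\log n)^{1/4}$ *with probability at least $1-n^{-2}$.*

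**Proof.** (i) Write $a_i=1/u_n(X_i)$, $b_i=b(X_i)$, $t_i=a_i/b_i$ and $r_i=b_i\tilde u(X_i)>0$. By the reproducing property,
$$\|u_n-\tilde u\|_H^2=\frac1n\sum_i(a_i-b_i)\Big(\frac1{a_i}-\frac{r_i}{b_i}\Big)=\frac1n\sum_i(1+r_i-r_it_i-t_i^{-1}).$$
Completing the squares gives the identity
$$\|u_n-\tilde u\|_H^2+\frac1n\sum_i\{(r_it_i)^{1/2}-t_i^{-1/2}\}^2=\frac1n\sum_i(1-r_i^{1/2})^2=:D_n. \tag{3.1}$$

Let $\tilde u_{-i}$ be $\tilde u$ with its $i$th term deleted. Since $b(\gamma_nb+v_{\gamma_n})=1$, the diagonal term cancels:
$$r_i-1=b_i\{\tilde u_{-i}(X_i)-v_{\gamma_n}(X_i)\}.$$
The function $\tilde u_{-i}$ is independent of $X_i$. Its mean is $(1-n^{-1})Kv_{\gamma_n}$, and its integrated variance is at most $\int\sigma_nfb^2$. Therefore
$$ED_n\le E(1-r_1)^2=\int fb^2\,E(\tilde u_{-1}-v_{\gamma_n})^2\le\|fb^2\|_\infty\Delta_n^2\le\Delta_n^2. \tag{3.2}$$
With (3.1), this proves (i).

(ii) Since $0\le K\le I$, we have $\|(I-K)g\|\le\|g-(1-n^{-1})Kg\|$ for all $g$. Hence $E\|\tilde u-v_{\gamma_n}\|^2\le\Delta_n^2$. Combine this with (i).

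(iii) Let $u_n'$ and $F_n'$ come from a sample that differs from the given one in $k$ places. Then
$$\|u_n-u_n'\|_H^2=\int(1-u_n'/u_n)\,dF_n+\int(1-u_n/u_n')\,dF_n'\le2k/n,$$
because each common observation makes a nonpositive contribution.

By (ii), the set of samples with $\|u_n-v_{\gamma_n}\|\le3\Delta_n$ has probability at least $1/2$. Let $N$ be the Hamming distance to this set. The bounded differences inequality (McDiarmid, 1989) gives $P\{\pm(N-EN)\ge t\}\le e^{-2t^2/n}$. The lower tail shows that $EN\le(n\log2/2)^{1/2}$. The upper tail then shows that $N\le2(n\log n)^{1/2}$ with probability at least $1-n^{-2}$. □

We now return to the grid. The map $y\mapsto y^2(y^2+\gamma_n)^{-1/2}$ on $[0,\infty)$ has derivative $c(2-c^2)\le2$, where $c=y(y^2+\gamma_n)^{-1/2}$. Lemma 2.1 and $\sigma_n\le\gamma_n$ therefore give
$$\Delta_n^2\le C\omega(v,h+\varepsilon)^2+2n^{-2}+\min\Big\{\int f\wedge\sigma_n,\ \frac{\sigma_n}{\gamma_n}\Big\}. \tag{3.3}$$
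Also $0\le v-v_{\gamma_n}\le v\wedge\gamma_n^{1/2}$, so that
$$\|v-v_{\gamma_n}\|^2\le\int f\wedge\gamma_n. \tag{3.4}$$

**Remark 3.1.** The noise is controlled by $\sigma_n$, and the displacement of the target by $\gamma_n$. For the univariate estimator of Klonias (1982), $K(x,y)=(2h)^{-1}e^{-|x-y|/h}$ and $\gamma_n=2\sigma_n$, so the two vanish together. Lemma 2.1(iii) shows that they separate in every higher dimension.

## 4. Consistency and false limits of the density estimator.

Let $\kappa_n$ be the value of $\gamma_n$ at $h=(\alpha/n)^{1/2}$. By Lemma 2.1(ii),
$$\kappa_n\asymp\frac1\alpha\log\Big(1+\frac\alpha{n\varepsilon^2}\Big)\quad(d=2),\qquad \kappa_n\asymp\frac1{n\varepsilon^d+\alpha\varepsilon^{d-2}}\quad(d\ge3).$$
The form of our first theorem follows the one of Devroye (1983) for kernel estimators.

**Theorem 4.1.** *Let $d\ge2$. The following are equivalent.*

(a) $\|f_n-f\|_1\to0$ *a.s., for every density $f$.*

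(b) $\|f_n-f\|_1\to0$ *in probability, for some continuous density $f$ with compact support.*

(c) $\varepsilon\to0$, $\alpha/n\to0$ *and* $\kappa_n\to0$.

**Theorem 4.2.** (i) *Let $d\ge2$, $\alpha/n\to0$, $\alpha/(n\varepsilon^2)\to\infty$ and $\kappa_n\to\kappa\in(0,\infty)$. For any density $f$, let $\gamma>0$ be the unique root of $\gamma=\kappa\int f^2/(f+\gamma)$. Then*
$$\Big\|f_n-\frac\kappa\gamma\,\frac{f^2}{f+\gamma}\Big\|_1\to0\quad\text{a.s.}$$

(ii) *Let $d=2$, let $\alpha>0$ be fixed, and let $\varepsilon\to0$. If $n\varepsilon^2\to\infty$, then $\|f_n-f\|_1\to0$ a.s. If instead $n\varepsilon^2\to0$, $\log(1/\varepsilon)=o(n^2)$ and $f\in L_2$, then*
$$\Big\|f_n-\frac{f^2}{\int f^2}\Big\|_1\to0\quad\text{in probability.}$$

Both displayed limits differ from $f$ unless $f$ is a.e. constant on $\{f>0\}$. Apart from that case, the estimated distribution function is inconsistent too.

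The proofs use Theorem 5.1 below, which is proved independently of this section. For a bandwidth $h$, write
$$m_n(h)=\int\frac{f(f+\sigma_n)}{f+\gamma_n}\le1.$$
In each of its cases, Theorem 5.1 gives $\|u_n\|^2/m_n(h)\to1$. By (2.6), $f_n$ then has the same limit as $u_n^2/\|u_n\|^2$, in the same mode, provided that
$$\alpha\sim nh^2m_n(h). \tag{4.1}$$

**Proof of Theorem 4.1.** Assume (c) and take $h^2=\alpha/n$. Then $\sigma_n\le\gamma_n=\kappa_n\to0$ and $m_n(h)\to1$. So (4.1) holds, and Theorem 5.1(i) gives (a). Clearly (a) implies (b).

Assume (b), so that $\|w_n-v\|\to0$ in probability. We derive (c) in three steps.

*Step 1: $\varepsilon\to0$.* The distance from $v$ to $V_\varepsilon$ tends to zero. If a subsequence of meshes had a limit $\varepsilon_0\in(0,\infty)$, then $v$ would belong to $V_{\varepsilon_0}$. This is impossible for a continuous root density. If a subsequence tended to infinity, the projections of $v$ would tend to zero, which is also impossible.

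*Step 2: $\mu=\lambda/\alpha\to\infty$ in probability.* Fix $M>0$. Choose $\phi\ge0$, smooth and compactly supported, equal to $e^{Mx_1}$ near the support of $f$. By (2.1),
$$0\le\mu\langle w_n,\phi\rangle+\langle w_n,A\phi\rangle.$$
The inner products converge in probability to $\langle v,\phi\rangle>0$ and $-M^2\langle v,\phi\rangle$. Thus $\mu\ge M^2-o_P(1)$, which proves the claim. Since $\lambda\le n$, it follows that $\alpha/n\to0$.

*Step 3: $\kappa_n\to0$.* By passing to subsequences, we may suppose that $\alpha/(n\varepsilon^2)$ is bounded or tends to infinity.

Suppose it is bounded. We have
$$\varepsilon^2\|Aw_n\|\le4d\|w_n-v\|+2d\,\omega(v,\varepsilon),$$
so $(\alpha/n)\|Aw_n\|\to0$ in probability. By (2.2), $\lambda/n\to1$. By (2.1), $p_n/w_n\to v$ in $L_2$, in probability. But $p_n/w_n$ vanishes on the empty cells, so their $F$-measure tends to zero in probability, and hence in mean. That mean is at least $(1-\|f\|_\infty\varepsilon^d)^n$. Therefore $n\varepsilon^d\to\infty$, and $\kappa_n\le(n\varepsilon^d)^{-1}\to0$.

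Suppose now that $\alpha/(n\varepsilon^2)\to\infty$. By Step 2 there is a nonrandom $h'\to0$ with $h'/\varepsilon\to\infty$ and $P(\mu>h'^{-2})\to1$. Lemma 2.2 and Theorem 5.1, applied at $h'$, give
$$\alpha\le(1+o(1))\,nh'^2m_n(h').$$
The function $nh^2m_n(h)$ is continuous in $h$ and vanishes as $h\to0$. So we can choose $h\le h'$ satisfying (4.1). Since $m_n\le1$, we have $h/\varepsilon\to\infty$.

Along a further subsequence, one of the cases of Theorem 5.1 applies at this $h$. Our $f$ is not constant on $\{f>0\}$, so only the case $\gamma_n\to0$ is compatible with (b). Then $m_n(h)\to1$ and $h^2\sim\alpha/n$. The monotonicity of $\gamma_n$ and of $h^2\gamma_n$ gives $\kappa_n\sim\gamma_n\to0$. □

**Proof of Theorem 4.2.** (i) The root exists and is unique because $\int f^2/(f+\gamma)$ is positive, continuous and decreasing in $\gamma$. Take $h^2=\kappa\alpha/(\gamma n)$. Then $h\to0$ and $h/\varepsilon\to\infty$. By (2.5), $\gamma_n\sim(\gamma/\kappa)\kappa_n\to\gamma$, and so $\sigma_n\to0$. Thus $m_n(h)\to\gamma/\kappa$ and (4.1) holds. Apply Theorem 5.1(i).

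(ii) The first assertion follows from Theorem 4.1, since $\kappa_n\le(n\varepsilon^2)^{-1}$. For the second, put
$$\ell=\log\frac1{n\varepsilon^2},\qquad y=\Big(\frac{\alpha\ell}{4\pi\|f\|^2}\Big)^{1/2},\qquad h^2=\frac yn.$$
Then $y\to\infty$, and $h\to0$ because $\ell=o(n^2)$. Also $\log\rho=(\ell+\log y)/2\sim\ell/2$. By Lemma 2.1, $\gamma_n\sim\ell/(4\pi y)\to\infty$ and $\sigma_n\le C/y\to0$. Hence
$$nh^2m_n(h)\sim y\|f\|^2/\gamma_n\to\alpha,$$
and Theorem 5.1(ii) applies. □

## 5. Limits and risk of the root density estimator.

**Theorem 5.1.** *Let $h\to0$, $\varepsilon\to0$, $\gamma_n\to\gamma$ and $\sigma_n\to\sigma$.*

(i) *If $\gamma<\infty$ and $\sigma=0$, then $\|u_n-v_\gamma\|\to0$ a.s., for every density $f$.*

(ii) *If $\gamma=\infty$, $\sigma=0$ and $f\in L_2$, then $\|\gamma_n^{1/2}u_n-f\|\to0$ in probability.*

(iii) *Let $\gamma=\infty$ and $0<\sigma\le\infty$, and let $f$ be bounded. For bounded uniformly continuous $\phi$ and for $g\in L_2$, in probability,*
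$$\frac{\int\phi u_n^2}{\|u_n\|^2}\to\frac{\int\phi(f^2+\sigma f)}{\|f\|^2+\sigma},\qquad \frac{\langle u_n,g\rangle}{\|u_n\|}\to\frac{\langle f,g\rangle}{(\|f\|^2+\sigma)^{1/2}}.$$
*For $\sigma=\infty$ the limits are $\int\phi f$ and $0$. There is no density to which $u_n^2/\|u_n\|^2$ converges in $L_1$ in probability.*

*In all three cases $\|u_n\|^2/m_n(h)\to1$, in the stated mode. If $d\ge2$ and $h/\varepsilon\to\infty$, no other limits $(\gamma,\sigma)$ are possible.*

**Proof.** (i) By (3.3), $\Delta_n\to0$. By dominated convergence, $v_{\gamma_n}\to v_\gamma$ in $L_2$ and $m_n(h)\to\|v_\gamma\|^2$. Apply Theorem 3.1(iii) and the Borel–Cantelli lemma.

(ii) Here $\gamma_n^{1/2}v_{\gamma_n}\to f$ in $L_2$, and $K\to I$ strongly. Hence $\gamma_n\Delta_n^2\le o(1)+\sigma_n\to0$ and $\gamma_nm_n(h)\to\|f\|^2$. Apply Theorem 3.1(ii).

(iii) Write $m=m_n(h)$, so that $m\sim(\|f\|^2+\sigma_n)/\gamma_n$. Since $\Delta_n^2\le m$, Theorem 3.1(i) gives
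$$E\|u_n-\tilde u\|^2\le\|f\|_\infty m/\gamma_n=o(m).$$
It is therefore enough to prove the assertions for $\tilde u$.

Write $\tilde u=n^{-1}\sum\eta_i$, with $\eta_i=b(X_i)K(\cdot,X_i)$. Then $E\eta_1=Kv_{\gamma_n}$, and $\gamma_n^{1/2}Kv_{\gamma_n}\to f$ in $L_2$. Moreover,
$$\|\eta_1\|^2\le\frac{n\sigma_n}{\gamma_n},\qquad E\langle\eta_1,g\rangle^2=\int fb^2(Kg)^2\le\frac{\|f\|_\infty\|g\|^2}{\gamma_n}. \tag{5.1}$$
Separating the diagonal terms,
$$\int\phi\tilde u^2=\sigma_n\int b^2\,\bar K\phi\,dF_n+n^{-2}\sum_{i\ne j}\langle\phi\eta_i,\eta_j\rangle.$$
By Lemma 2.1(i), $\gamma_nb^2\bar K\phi\to\phi$ uniformly. So the first term is $(\sigma_n/\gamma_n)\{\int\phi f+o_P(1)\}$.

The second term has mean $\gamma_n^{-1}\{\int\phi f^2+o(1)\}$. By (5.1), its variance is at most
$$\frac4nE\langle\eta_1,\phi Kv_{\gamma_n}\rangle^2+\frac2{n^2}E\langle\eta_1,\phi\eta_2\rangle^2=O\Big(\frac{1+\sigma_n}{n\gamma_n^2}\Big)=o(m^2).$$
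Taking $\phi=1$ gives $\|\tilde u\|^2/m\to1$, and the first limit follows.

By (5.1), $\gamma_n^{1/2}\langle\tilde u,g\rangle\to\langle f,g\rangle$ in probability, which gives the second limit. Thus the unit vectors $u_n/\|u_n\|$ have a weak limit of norm less than one. This rules out $L_1$ convergence of their squares.

The final assertion follows from $\sigma_n/\gamma_n\to0$. □

The displacement is costly even when the estimator is consistent. Let $\mathcal F$ be the class of densities that vanish outside $[0,1]^d$ and satisfy $v\in H^1(\mathbb R^d)$ and $\|\nabla v\|\le L$. Here $L$ is a sufficiently large constant.

The minimax squared Hellinger risk over $\mathcal F$ has order $n^{-2/(d+2)}$. The lower bound is the classical one from Assouad's lemma (see Birgé, 1986), applied to Lipschitz perturbations of a density that is a positive constant on a subcube. The upper bound follows from (3.3) and (3.4) with $h=\varepsilon=n^{-1/(d+2)}$.

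**Theorem 5.2.** *Let $d\ge2$, $h\to0$, $h/\varepsilon\to\infty$ and $\gamma_n\to0$. Then*
$$\sup_{f\in\mathcal F}E\Big\|\frac{u_n}{\|u_n\|}-v\Big\|^2\asymp h^2+\gamma_n,$$
*and the ratio of this quantity to $n^{-2/(d+2)}$ tends to infinity.*

**Proof.** Put $w=u_n/\|u_n\|$. Since $\|w-v\|\le2\|u_n-v\|$ and $n^{-2}=O(\sigma_n)$, the upper bound follows from Theorem 3.1(ii), (3.3) and (3.4).

For the lower bound, fix nonzero smooth functions $\psi\ge0$ and $0\le\chi\le1$, with disjoint supports inside the cube and $\|\psi\|=1$. Below, $c_n\to1$ is a normalizing constant. Both densities that we use belong to $\mathcal F$ when $L$ is large.

First take
$$v=c_n\psi+h\chi\{1+\cos(2x_1/h)\},\qquad \phi=\chi\{1-\cos(2x_1/h)\}\ge0.$$
Then $g=(1+h^2A)\phi$ equals $\chi\{1-5\cos(2x_1/h)\}+o(1)$ uniformly. It is supported within distance $\varepsilon$ of the support of $\chi$. Hence $\|g\|=O(1)$ and
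$$\langle v,g\rangle=-\tfrac32h\|\chi\|^2+o(h).$$
But $\langle w,g\rangle\ge0$, because $(1+h^2A)w\ge0$. So for large $n$, $\|w-v\|$ is at least a constant multiple of $h$, for every sample.

It remains to consider subsequences on which $h^2=o(\gamma_n)$. Take $v=c_n\psi+\gamma_n^{1/2}\chi$. By (3.3), $\Delta_n^2=O(h^2+\sigma_n)=o(\gamma_n)$. Also $\|u_n\|\to1$ in probability. On $S=\{\chi>0\}$ we have $v_{\gamma_n}\le2^{-1/2}v$. Therefore
$$\|w1_S\|\le\{2^{-1/2}+o_P(1)\}\gamma_n^{1/2}\|\chi\|,\qquad \|v1_S\|=\gamma_n^{1/2}\|\chi\|,$$
which completes the lower bound.

Finally, $M_n=nh^d\gamma_n\to\infty$, and $h^2+\gamma_n\ge(M_n/n)^{2/(d+2)}$. □

## 6. A corrected estimator.

Solving $v_\gamma^2(f+\gamma)=f^2$ for $f$ suggests the transformation
$$\Psi(y)^2=\tfrac12\,y\{y+(y^2+4\gamma_n)^{1/2}\},\qquad \Psi\ge0,$$
which satisfies $\Psi(v_{\gamma_n})=v$. Since $\gamma_n$ is known, we may define the estimator
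$$f_n^*=\Psi(u_n)^2\Big/\int\Psi(u_n)^2 .$$

**Theorem 6.1.** *Let $d\ge2$.*

(i) *For every density $f$, all $h,\varepsilon>0$ and $n\ge2$,*
$$E\|(f_n^*)^{1/2}-v\|^2\le C\Big\{\omega(v,h+\varepsilon)^2+\int f\wedge\sigma_n+n^{-2}\Big\}.$$
*In particular, if $d\le3$ and $h=n^{-1/(d+2)}$, the maximal risk over $\mathcal F$ is $O(n^{-2/(d+2)})$, uniformly in $0<\varepsilon\le h$.*

(ii) *If $h+\varepsilon\to0$ and $n(h+\varepsilon)^d\to\infty$, then $E\|f_n^*-f\|_1\to0$ for every density $f$.*

**Proof.** (i) Normalization at most doubles the distance to $v$, so it suffices to bound $\|\Psi(u_n)-v\|$. The derivative computed before (3.3), together with $\Psi(y)^2\ge\gamma_n^{1/2}y$, gives
$$\Psi'(y)\le1+\gamma_n^{1/2}/\Psi(y)\le1+\gamma_n^{1/4}y^{-1/2}.$$
Put $g=\gamma_n^{1/2}v_{\gamma_n}\le f$ and $\tilde g=\gamma_n^{1/2}\tilde u$. It follows that
$$\|\Psi(u_n)-v\|\le\|u_n-v_{\gamma_n}\|+2\gamma_n^{1/4}\|u_n^{1/2}-\tilde u^{1/2}\|+2\|\tilde g^{1/2}-g^{1/2}\|. \tag{6.1}$$

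Consider the middle term, in the notation of (3.1). By (2.3), $1/a_i\ge\gamma_na_i$. Thus both $a_i$ and $b_i$ are at most $\gamma_n^{-1/2}$. A Markov kernel does not increase Hellinger distance, so
$$\gamma_n^{1/2}\|u_n^{1/2}-\tilde u^{1/2}\|^2\le\frac{\gamma_n^{1/2}}n\sum_i(a_i^{1/2}-b_i^{1/2})^2\le\frac1n\sum_i\{1-(t_i\wedge t_i^{-1})\}^2.$$
For all $r,t>0$,
$$1-(t\wedge t^{-1})\le|1-r^{1/2}|+|(rt)^{1/2}-t^{-1/2}|.$$
To see this, apply the triangle inequality through $r^{1/2}$ if $t\ge1$, and through $tr^{1/2}$ if $t\le1$. By (3.1), the last average is therefore at most $4D_n$. Now (6.1), (3.2) and Theorem 3.1(ii) give
$$E\|\Psi(u_n)-v\|^2\le C\Delta_n^2+CE\|\tilde g^{1/2}-g^{1/2}\|^2. \tag{6.2}$$

The function $g^{1/2}=v\{\gamma_n/(v^2+\gamma_n)\}^{1/4}$ is a 1-Lipschitz function of $v$. By Lemma 2.1(i),
$$\|(Qg)^{1/2}-g^{1/2}\|\le C\omega(v,h+\varepsilon),\qquad Q=K,\bar K. \tag{6.3}$$
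Pointwise, $E\tilde g=Kg$. Also $\operatorname{Var}\tilde g\le\sigma_n\bar Kg$, since $\gamma_nfb^2\le g$. Hence
$$E\{\tilde g^{1/2}-(Kg)^{1/2}\}^2\le\min\{2Kg,\ \sigma_n\bar Kg/Kg\}.$$
Where $\bar Kg>4Kg$, the right side is at most $2\{(\bar Kg)^{1/2}-(Kg)^{1/2}\}^2$. Elsewhere it is at most
$$4(Kg\wedge\sigma_n)\le8(f\wedge\sigma_n)+8\{(Kg)^{1/2}-g^{1/2}\}^2.$$
Integrating, and using (6.2), (6.3) and (3.3), proves the inequality. For $d\le3$, Lemma 2.1(ii) gives $\sigma_n\le C/(nh^d)$ for all $\varepsilon$, and the rate follows.

(ii) We argue along subsequences. If $\rho$ is bounded, then $\sigma_n\le(n\varepsilon^d)^{-1}\to0$ and (i) applies.

If $\rho\to\infty$, then $nh^d\to\infty$, and $\Delta_n\to0$ by (3.3) and Lemma 2.1(iii). By (6.2), it suffices to show that $E\|\tilde g-g\|_1\to0$. Since $E\int\tilde g=\int g$ and $g\le f$, for any ball $B$,
$$E\|\tilde g-g\|_1=2E\int(g-\tilde g)_+\le2F(B^c)+2\|Kg-g\|_1+2E\int_B|\tilde g-Kg|.$$
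The second term tends to zero by (6.3).

For the third, write $K=\int_0^\infty e^{-t}e^{-th^2A}dt$ on $V_\varepsilon$, and split the integral at $t=\delta$. Both parts are nonnegative kernels. The first has mass at most $\delta$. By Fourier inversion, the second is bounded by $C(\delta h^2)^{-d/2}$. As $\gamma_n^{1/2}b\le1$,
$$E\int_B|\tilde g-Kg|\le2\delta+C\{|B|/(nh^d\delta^{d/2})\}^{1/2}.$$
Let $n\to\infty$, then $\delta\to0$, and then $B\uparrow\mathbb R^d$. □

## 7. Penalties on other powers of the density.

False limits are not peculiar to the square root. Fix $q\ge1$.

**Problem P3.** Maximize $\int\log u\,dF_n-q^{-1}\int u^q-\frac12h^2J(u)$ over the nonnegative $u\in L_q$ that are constant on cells.

A maximizing sequence is bounded in $L_q$, so a solution $u_n$ exists by cellwise compactness and Fatou's lemma. By homogeneity, $u_n^q/\int u_n^q$ maximizes the likelihood penalized by a multiple of $J(f^{1/q})$. The case $q=2$ is P2, and $q=1$ is a multivariate version of the penalty of Scott, Tapia and Thompson (1980).

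**Theorem 7.1.** *Let $d\ge2$, $h\to0$, $h/\varepsilon\to\infty$ and $\gamma_n\to\gamma\in(0,\infty)$. Let $f$ be bounded with compact support, and put $\tau(y)=\{y+(y^2+4\gamma)^{1/2}\}/2$. Define $U\ge0$ by*
$$U^{q-1}\tau(U)=f\quad(q>1),\qquad U=(f-\gamma/f)_+\quad(q=1).$$
*Then $F\{|u_n-U|>\delta\}\to0$ in probability for every $\delta>0$. If in addition $f$ is continuous and $U\not\equiv0$, then $u_n^q/\int u_n^q$ is not $L_1$ consistent.*

**Proof.** Varying the scale of $u_n$ shows that $\int u_n^q\le1$. Varying it on one cell gives
$$h^2Au_n+\theta=p_n/u_n.$$
Here $\theta=u_n^{q-1}$ if $q>1$. If $q=1$, then $0\le\theta\le1$, with $\theta=1$ where $u_n>0$.

Put $b=1/\tau(U)\le\gamma^{-1/2}$. Then $\tau(U)=U+\gamma b$, and $fb$ is related to $U$ as $\theta$ is to $u_n$. In particular,
$$(u_n-U)(\theta-fb)\ge0. \tag{7.1}$$

Let $\nu=1$ if $q\le2$, and $\nu=\|U\|_\infty^{q-2}$ otherwise. Let $R$ be the kernel of $(\nu+h^2A)^{-1}$ on $V_\varepsilon$. By Lemma 2.1(iii), $R(x,x)/n\to\gamma$ and $n^{-1}\int R(x,y)^2dy\to0$. Define
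$$\tilde u=R(\nu U-fb)+\frac1n\sum_ib(X_i)R(\cdot,X_i).$$
Its mean $\nu RU$ tends to $U$ in $L_2$, and its integrated variance tends to zero. Deleting one observation as in (3.2), we obtain
$$E\|\tilde u-U\|^2\to0,\qquad E\int\{\tilde u-\tau(U)\}^2dF_n\to0. \tag{7.2}$$

Set $T=\operatorname{sign}(u_n-\tilde u)\min\{(|u_n-\tilde u|-\delta)_+,\delta\}$. This function is supported on finitely many cells, and $\|T\|=O_P(1)$ by Markov's inequality. It is a nondecreasing 1-Lipschitz function of $u_n-\tilde u$, so $J(T)\le\langle A(u_n-\tilde u),T\rangle$. Subtracting the equations for $u_n$ and $\tilde u$ gives
$$h^2J(T)+\int T(\theta-fb)+\int T(b-1/u_n)\,dF_n\le\nu\langle\tilde u-U,T\rangle=o_P(1). \tag{7.3}$$

We bound the two integrals from below. By (7.1), the first integrand is nonnegative outside $N=\{|\tilde u-U|>\delta/2\}$. By (7.2), $|N|=o_P(1)$. Since $\int_N\theta\le|N|^{1/q}$ and $fb$ is bounded, the first integral is at least $-o_P(1)$.

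Consider the observations with $|\tilde u-\tau(U)|\le\delta/2$. There the second integrand is at least $c|T|$, with $c>0$ independent of $n$. By (7.2), the other observations form a fraction $o_P(1)$ of the sample. At those observations the integrand is bounded below by a constant, for the following reasons.

- If $T<0$, it is at least $-\delta\gamma^{-1/2}$.
- If $T>0$ and $q>2$, then $\tilde u\ge0$, so $u_n>\delta$.
- If $q\le2$, then $\theta\le1+u_n$, so $u_n\ge K(p_n/u_n)-1$. Thus $u_n(X_i)\ge\gamma_n/u_n(X_i)-1$, which bounds $u_n(X_i)$ away from zero.

It now follows from (7.3) that $h^2J(T)$ and $\int|T|\,dF_n$ are $o_P(1)$.

Let $\zeta=\int K(\cdot,y)\,d(F_n-F)(y)$. Then $E\|\zeta\|^2\le\sigma_n\to0$ and $E\,h^2J(\zeta)\le\gamma_n$. By the reproducing property,
$$\Big|\int|T|\,d(F_n-F)\Big|\le\|\zeta\|\,\|T\|+\{h^2J(\zeta)\}^{1/2}\{h^2J(T)\}^{1/2}=o_P(1).$$
So $\int|T|\,dF=o_P(1)$. Since $\delta$ is arbitrary, this and (7.2) prove the first assertion.

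Consistency would force $U^q/f=U/\tau(U)$ to be constant on $\{f>0\}$. This fails when $f$ is continuous with compact support and $U\not\equiv0$. □

**Remark 7.1.** When $h\asymp\varepsilon\asymp n^{-1/d}$, the grid is not fine compared with the bandwidth, and we have not identified a limit. Theorem 4.1 does show that P1 is inconsistent in the corresponding range. Series discretizations, indirect observations and data-dependent parameters are not covered by our limit theorems.
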